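# The duality gap of optimal stopping with signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature method for optimal stopping returns a primal lower bound and a dual upper bound, both built from linear functionals of the signature up to a level $K$. We ask how fast the upper bound can approach the true value. We work with the standard, non-normalized signature, exact expectations, and a fixed finite set of exercise dates. For fractional Brownian motion with Hurst parameter $H<1/2$ and at least three dates after time zero, the error of the best dual bound is $K^{-2H+o(1)}$. The primal error is at most $K^{-4/3+o(1)}$ for every such $H$. We also treat Bermudan puts in stochastic volatility models with positive volatility, positive interest rate and imperfect correlation. If there are at least two dates after time zero and immediate exercise is not optimal, the dual bound built on the signature of the price does not converge to the option price.

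## 1 Introduction

Rough processes are widely used to model volatility. Their memory makes early exercise hard to price, because there is no finite-dimensional state on which to run dynamic programming. Bayer, Pelizzari and Schoenmakers [4] use the path signature in place of the missing state. Given a reward $Z$ and dates $0=t_0<\dots<t_N$, they enclose the value $y=\sup_\tau E[Z_\tau]$ in an interval $[y_L^K,y_U^K]$. The lower end comes from Longstaff–Schwartz regression on the signature $\mathbf X$ of a time-augmented state process, truncated at level $K$. The upper end comes from the duality of Rogers [22] and Haugh and Kogan [14]:
$$
y_U^K=\inf_{\deg \ell\le K}E\Big[\max_{0\le n\le N}\big(Z_{t_n}-M^\ell_{t_n}\big)\Big],\qquad M^\ell_t=\int_0^t\langle \mathbf X_{0,s},\ell\rangle\,dW_s. \tag{1}
$$

For the robust signature of Chevyrev and Oberhauser [12], both ends are shown in [4] to converge to $y$. The experiments in [4] use the standard signature, for fractional Brownian motion and for the rough Bergomi model. Their lower bounds are close to the reference values, while their upper bounds stay visibly above them. Bayer et al. [5] also find the dual problem harder, and point out that no rates are available. Is this a matter of sampling and optimization, or does the class in (1) contain no good martingale?

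Existing approximation results do not decide this. Ceylan and Prömel [8] and Chevyrev et al. [11] prove $L^p$-density of standard signature functionals under integrability conditions. Horvath et al. [15] obtain minimax $L^2$ rates for smooth functionals of Itô diffusions; see also Abi Jaber et al. [1] on truncation errors. However, $y_U^K-y$ is not an approximation error. It can be much smaller than the $L^2$ distance to the Doob martingale, as Alfonsi et al. [3] remark. Moreover, the dual problem has many minimizers, see Schoenmakers et al. [23] and Belomestny and Schoenmakers [7], so a good martingale need not be close to the Doob martingale. We know of no earlier lower bound on the error in (1).

Section 2 develops quantitative approximation results for the signature of a fractional Brownian motion $X$ with $H<1/2$. In Section 3 we apply them to $Z=X$ with $N\ge3$, and prove
$$
y_U^K-y=K^{-2H+o(1)},\qquad y-y_L^K\le K^{-4/3+o(1)},
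$$
see Theorem 3.4 and Proposition 3.3. The upper estimate for $y_U^K$ is the square of what our $L^2$ approximation and Doob's inequality would give. The gain comes from the small probability of being near the exercise boundary. Belomestny [6] uses this effect for primal bounds, and Kolodko and Schoenmakers [16] use it for nested simulation.

The lower estimate rests on self-similarity. Rescaling time turns one good martingale into a family of good martingales for the dates $\lambda t_n$. We show that this family is smooth in $\lambda$ on scales below roughly $1/K$, whereas the reward is only $H$-Hölder.

In Section 4 we turn to the second example of [4], the Bermudan put. Under the assumptions listed in the abstract, Theorem 4.1 shows that the dual bound stays away from the price for both bases described in [4, Section 4.2]. Thus the normalization cannot be dropped from the convergence theorem of [4].

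We do not treat $H>1/2$, continuous exercise, the robust signature, or the signature of the log-price. Our results are asymptotic and do not estimate the gaps observed at $K=4$ or $K=6$.

### 1.1 Notation

We write $\|\cdot\|$ for the $L^2(P)$ norm and $J_n$ for the projection onto the $n$-th Wiener chaos. Constants $c,C$, and those implied by $\lesssim$, do not depend on the truncation level.

Outside Section 4, we fix $H\in(0,1/2)$ and write $X_t=\int_0^tk(t,s)\,dW_s$ with the Molchan–Golosov kernel $k$, see Nualart [19, Section 5.1]. Then $X$ and $W$ generate the same filtration $(\mathcal F_t)$. The kernel is homogeneous of degree $H-\frac12$, is real-analytic in $s\in(0,t)$, and satisfies
$$
(t-s)^{H-1/2}\,1_{\{s\ge t/2\}}\lesssim k(t,s)\lesssim s^{H-1/2}+(t-s)^{H-1/2}. \tag{2}
$$
We set $k(t,s)=0$ for $s\ge t$, and $G(t,v)=E[X_v|\mathcal F_t]$.

Let the letter $0$ stand for time and $1$ for $X$. For a word $w=1^{i_0}01^{i_1}0\cdots01^{i_n}$, the signature of $(t,X_t)$ is
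$$
\langle\mathbf X_{0,t},w\rangle=\int_{0<s_1<\dots<s_n<t}\ \prod_{j=0}^n\frac{(X_{s_{j+1}}-X_{s_j})^{i_j}}{i_j!}\,ds,\qquad s_0=0,\ s_{n+1}=t. \tag{3}
$$
Let $\mathcal S_K(t)$ be the span of these variables over words of length at most $K$. By the shuffle identity, $\mathcal S_K(t)\mathcal S_{K'}(t)\subset\mathcal S_{K+K'}(t)$.

The map $\Theta_\lambda:W\mapsto\lambda^{-1/2}W_{\lambda\cdot}$ preserves $P$. If $w$ has $j$ letters $0$ and $i$ letters $1$, then
$$
\langle\mathbf X_{0,t},w\rangle\circ\Theta_\lambda=\lambda^{-j-iH}\langle\mathbf X_{0,\lambda t},w\rangle,\qquad G(t,v)\circ\Theta_\lambda=\lambda^{-H}G(\lambda t,\lambda v). \tag{4}
$$
We have $\|G(\lambda t,\lambda v)-G(\lambda t,v)\|\le\|X_{\lambda v}-X_v\|$ and $\|G(\lambda t,v)-G(t,v)\|^2=|\int_t^{\lambda t}k(v,s)^2ds|$. Hence, for fixed $0<t\le v$,
$$
\|G(t,v)\circ\Theta_\lambda-G(t,v)\|\lesssim|\lambda-1|^H,\qquad \tfrac12\le\lambda\le2. \tag{5}
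$$

We use two classical inequalities, see Cheney [10].

* *Markov:* a polynomial $p$ of degree at most $K$ satisfies $\sup_I|p'|\le2K^2|I|^{-1}\sup_I|p|$ on any interval $I$.
* *Jackson:* for $D\ge2p$, a function $f\in C^p[0,1]$ is uniformly within $(C/D)^p\|f^{(p)}\|_\infty$ of a polynomial of degree $D$, with an absolute constant $C$.

## 2 Quantitative approximation with fractional signatures

### 2.1 Linear and homogeneous functionals

Let $\mathcal H_0=\{0\}$ and $\mathcal H_j=\{\int_0^1p\,dX:\deg p<j\}\subset\mathcal S_j(1)$. The following two lemmas are proved in Appendix A.

**Lemma 2.1.**
1. Uniformly in $0<t\le1$ and $v\ge t$, we have $\operatorname{dist}(G(t,v),\mathcal H_j)\lesssim(1+j)^{-H}$.
2. For fixed $v>1$ and $j\ge2$, we have $\operatorname{dist}(G(1,v),\mathcal H_j)\lesssim j^{-1}\log j$.

**Lemma 2.2.** Let $K\ge2$ and $\deg\ell\le K$. Let $\ell_i$ be the part of $\ell$ whose words contain the letter $1$ exactly $i$ times. Then, for all $t>0$,
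$$
\|\langle\mathbf X_{0,t},\ell_i\rangle\|\le K^{CK}\|\langle\mathbf X_{0,t},\ell\rangle\|.
$$

### 2.2 Approximation of martingale integrands

Fix $0=t_0<\dots<t_N=1$, and put $G_{n,m}=G(t_n,t_m)$ and $\mathbf G=(G_{n,m})_{1\le n\le m\le N}$. Each $k(t_m,\cdot)$ is analytic on $(0,t_m)$ and blows up at $t_m$. So the functions $k(t_m,\cdot)$, $m\ge n$, are linearly independent on every subinterval of $(0,t_n)$. It follows that the increments $G_{n,m}-G_{n-1,m}$ form a nondegenerate Gaussian vector, and hence so does $\mathbf G$.

**Theorem 2.3.** Let $F=f(\mathbf G)=EF+\int_0^1\xi\,dW\in L^2$ and $0<\epsilon<1$. For every large integer $L$ there is a progressive process $\xi^L$ with the following properties.

(a) For all $n\ge1$,
$$\Big\|J_n\int_0^1(\xi-\xi^L)\,dW\Big\|^2\lesssim\min(1,nL^{-2H})\,\|J_nF\|^2.$$

(b) There are a deterministic $\chi:[0,1]\to[0,1]$, equal to $1$ on $[2L^{-\epsilon},1]$, and an $\ell$ of degree at most $3L^{1+3\epsilon}$, such that
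$$\Big\|M_1^\ell-\int_0^1\chi\xi^L\,dW\Big\|\le e^{-L}\|F\|.$$

**Proof.** Extend $\xi$ by zero and put $\eta(t)=\sqrt t\,\xi_t\circ\Theta_{1/t}$. This identifies square-integrable integrands isometrically with elements of $L^2(\mathbb R_+,dt/t;L^2(\mathcal F_1))$. Under this identification, $F\circ\Theta_\lambda$ corresponds to $\eta(\cdot/\lambda)$.

Choose orthonormal $g_1,g_2,\dots$ such that $g_1,\dots,g_j$ span $\mathcal H_j$. By Lemma 2.1 they form a basis of the first chaos of $\mathcal F_1$. Let $\Pi_L$ project onto the Hermite products $\prod_j\mathrm{He}_{\alpha_j}(g_j)$ with $\sum_jj\alpha_j\le L$. These products lie in $\mathcal S_L(1)$. Let $P_L$ be the Fourier projection onto frequencies in $[-L,L]$ in the variable $\log t$. We define $\xi^L$ as the integrand corresponding to $P_L\Pi_L\eta$.

The two orthogonal projections commute with each other and with the chaos decomposition. For (a), it therefore suffices to assume $F=J_nF$ and to bound both $\|\eta-\Pi_L\eta\|^2$ and $\|\eta-P_L\eta\|^2$ by $CnL^{-2H}\|F\|^2$.

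*The level.* Define $Q_Lg_j=\min(1,j/L)^{1/2}g_j$. If $\sum j\alpha_j>L$, then $\sum\alpha_j\min(1,j/L)\ge1$. Hence $\|V-\Pi_LV\|^2\le E|Q_LDV|^2$, where the Malliavin derivative $D$ takes values in the first chaos. For $t,v$ as in Lemma 2.1(1),
$$
|Q_LG(t,v)|^2=\frac1L\sum_{j<L}\operatorname{dist}(G(t,v),\mathcal H_j)^2\lesssim L^{-2H}.
$$
Let $\xi^b$ be the integrand of $\partial_bf(\mathbf G)$, where $b$ runs over the coordinates of $\mathbf G$. By the Clark–Ocone formula, $D\xi_t$ is the combination of the directions $E[\mathbf G_b|\mathcal F_t]$ with coefficients $\xi_t^b$. By (4), $\Theta_{1/t}$ maps each direction to $t^H$ times a variable covered by Lemma 2.1(1). Therefore
$$
\|\eta-\Pi_L\eta\|^2\lesssim L^{-2H}\sum_b\int_0^1\|\xi_t^b\|^2dt\le L^{-2H}\sum_b\|\partial_bf(\mathbf G)\|^2\lesssim nL^{-2H}\|F\|^2.
$$

*The frequency.* Put $U_\theta V=V\circ\Theta_{e^\theta}$. Averaging Plancherel's identity over $\theta$ gives $\|\eta-P_L\eta\|^2\lesssim\sup_{|\theta|\le1/L}\|U_\theta F-F\|^2$. Let $A_\theta$ be the compression of $U_\theta$ to the span of $\mathbf G$. Then
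$$
\|U_\theta F-F\|^2=2\langle(I-A_\theta^{\otimes n})F,F\rangle\le2n\|I-A_\theta\|\,\|F\|^2.
$$
By (5), the spectral measure $\mu$ of a unit vector in this span satisfies $\mu(|\omega|>R)\lesssim R^{-2H}$. Since $2H<1$, we get $\int|e^{i\theta\omega}-1|\,d\mu\lesssim|\theta|^{2H}$. The Cauchy–Schwarz inequality now gives $\|I-A_\theta\|\lesssim|\theta|^{2H}$, which proves (a).

*Return to the signature.* Write $P_L\Pi_L\eta(t)=\int_{-L}^Lt^{i\omega}V(\omega)\,d\omega$. Here $V(\omega)$ lies in the complexification of $\mathcal S_L(1)$, and $\int\|V(\omega)\|d\omega\lesssim\sqrt L\|F\|$. Since $\langle\mathbf X_{0,1},0\rangle=1$, we may shuffle with the letter $0$ until all words have length $L$. By Lemma 2.2,
$$V(\omega)=\sum_{j\le L}\langle\mathbf X_{0,1},\ell_j(\omega)\rangle,$$
where the words of $\ell_j(\omega)$ contain $j$ letters $1$ and each term has norm at most $L^{CL}\|V(\omega)\|$. By (4),
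$$
\xi_t^L=\sum_{j\le L}\int_{-L}^Lt^{-z_j(\omega)}\langle\mathbf X_{0,t},\ell_j(\omega)\rangle\,d\omega,\qquad z_j(\omega)=\tfrac12-i\omega+L-j+jH,
$$
and the same bound on the norms holds for all $t\le1$.

Put $p=\lceil L^{1+\epsilon}\rceil$. Convolving a step function with $p+1$ uniform densities gives a $\chi$ that vanishes on $[0,L^{-\epsilon}]$, equals $1$ on $[2L^{-\epsilon},1]$, and satisfies $|\chi^{(i)}|\le(CpL^\epsilon)^i$ for $i\le p$. As $|z_j|\le3L$, we have $|(\chi t^{-z_j})^{(p)}|\le L^{3L}(CpL^\epsilon)^p$. By Jackson's inequality, $\chi t^{-z_j}$ is within $L^{3L}(CL^{-\epsilon})^p\le e^{-p}$ of a polynomial of degree $\lceil L^{1+3\epsilon}\rceil$. Substitute these polynomials and take real parts. The resulting integrand has the required degree, and the error is at most $L^{CL}e^{-p}\|F\|\le e^{-L}\|F\|$. $\square$

## 3 Optimal stopping of fractional Brownian motion

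### 3.1 Framework and problem formulation

For the moment let $Z$ be any integrable reward. Put
$$Y_N=Z_{t_N},\qquad C_n=E[Y_{n+1}|\mathcal F_{t_n}],\qquad Y_n=\max(Z_{t_n},C_n).$$
Define the margins $d_n=C_n-Z_{t_n}$ for $n<N$ and $d_N=0$, and the optimal exercise index $\nu=\min\{n:d_n\le0\}$. The Doob martingale is $M_t^*=E[\sum_{n\ge1}(Y_n-C_{n-1})|\mathcal F_t]$. For a martingale $M$ starting at $0$, put
$$
\Gamma(M)=E\Big[\max_n(Z_{t_n}-M_{t_n})\Big]-y,\qquad R=M^*-M.
$$

**Lemma 3.1.** We have
$$
\Gamma(M)\le\sum_{0\le i<j\le N}E\big(|R_{t_j}-R_{t_i}|-|d_i|\big)^+, \tag{6}
$$
and, for each $i<N$,
$$
\Gamma(M)\ge E\Big[1_{\{\nu\ge i\}}\Big(\tfrac12E\big[|R_{t_{i+1}}-R_{t_i}|\,\big|\,\mathcal F_{t_i}\big]-|d_i|\Big)^+\Big]. \tag{7}
$$

**Proof.** Put $\sigma_n=d_n^++\sum_{j<n}d_j^-$. Telescoping gives $Z_{t_n}-M^*_{t_n}=y-\sigma_n$. Since $\sigma_\nu=0$ and $ER_{t_\nu}=0$,
$$
\Gamma(M)=E\,\Xi,\qquad \Xi=\max_n(R_{t_n}-R_{t_\nu}-\sigma_n)\ge0.
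$$
For $n\ne\nu$ we have $\sigma_n\ge|d_{n\wedge\nu}|$, which gives (6).

Let $\nu'=\min\{n>i:d_n\le0\}$. On $\{\nu\ge i\}$ we have $\sigma_i=d_i^+$ and $\sigma_{\nu'}=d_i^-$, so
$$\Xi\ge R_{t_i}-R_{t_\nu}+(R_{t_{\nu'}}-R_{t_i})^+-|d_i|.$$
Conditioning on $\mathcal F_{t_i}$ and using Jensen's inequality and $\Xi\ge0$ gives (7). $\square$

For the rest of this section, $Z=X$, $t_N=1$ and $N\ge2$. Then $d_0=y\ge E\max(G_{N-1,N-1},G_{N-1,N})>0$.

**Lemma 3.2.** Let $1\le n<N$.
1. We have $C_n=c_n(G_{n,n+1},\dots,G_{n,N})$ with $c_n$ convex and Lipschitz. Moreover, $\|J_mC_n\|\lesssim\vartheta^m$ for some $\vartheta<1$.
2. We can write $d_n=D_n-a_ng$, where $a_n>0$, $g$ is a unit vector of the first chaos, and $D_n$ is independent of $g$. In particular $P(|d_n|\le\delta)\lesssim\delta$. The vector obtained from $\mathbf G$ by replacing each $G_{n,n}$, $n<N$, with $d_n$ has a positive continuous density.
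3. We have $\sum_{j\ge m}\|J_jM_1^*\|^2\lesssim m^{-3/2}$.

**Proof.** (1) The vector $(G_{n+1,m})_{m>n}$ equals $(G_{n,m})_{m>n}$ plus a nondegenerate Gaussian vector independent of $\mathcal F_{t_n}$. Backward induction gives the form of $C_n$. Conditioning on $\mathcal F_{t_n}$ has norm at most some $\vartheta<1$ on the span of the first vector. It therefore has norm at most $\vartheta^m$ on the $m$-th chaos generated by that vector.

(2) Take for $g$ the normalized component of $G_{n,n}$ orthogonal to the other coordinates of $\mathbf G$. The stated replacement is a homeomorphism preserving Lebesgue measure.

(3) The variable $M_1^*$ is a linear combination of convex Lipschitz functions $f$ of a standard Gaussian vector $\gamma$. We may mollify $f$. Then $E|\nabla^2f|\le E\Delta f=E[\gamma\cdot\nabla f]\lesssim1$. Following Ledoux [17], put $\gamma_\theta=\gamma\cos\theta+\gamma'\sin\theta$ with an independent copy $\gamma'$. Then
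$$
2\sum_jj(1-\cos^{j-1}\theta)\|J_jf\|^2=E|\nabla f(\gamma_\theta)-\nabla f(\gamma)|^2\le2\|\nabla f\|_\infty\,\theta\,E|\nabla^2f|.
$$
Take $\theta=m^{-1/2}$. $\square$

### 3.2 The primal bound

We recall the algorithm of [4]. Let $\tau_N=t_N$. Going backwards, let $\psi_n$ be the orthogonal projection of $X_{\tau_{n+1}}$ onto $\mathcal S_K(t_n)$. Put $\tau_n=t_n$ if $X_{t_n}\ge\psi_n$, and $\tau_n=\tau_{n+1}$ otherwise. The lower bound is $y_L^K=\max(0,EX_{\tau_1})$.

**Proposition 3.3.** For $H<1/2$, $N\ge2$ and $K\ge2$, we have $0\le y-y_L^K\lesssim(K^{-1}\log^2K)^{4/3}$.

**Proof.** Rescale $t_n$ to $1$. By Lemma 2.1(2) and the Lipschitz property of $c_n$, conditioning $C_n$ on $\mathcal H_j$ changes it by $O(j^{-1}\log j)$ in $L^2$. Truncating the result at chaos order $m$ costs $O(\vartheta^m)$ and gives an element of $\mathcal S_{jm}(1)$. With $m$ a large multiple of $\log K$ and $j=\lfloor K/m\rfloor$, we obtain
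$$\operatorname{dist}(C_n,\mathcal S_K(t_n))\lesssim\varepsilon:=K^{-1}\log^2K.$$

Put $e_n=\psi_n-C_n$ and $u_n=Y_n-E[X_{\tau_n}|\mathcal F_{t_n}]$, so that $u_N=0$. As in Clément et al. [13], a wrong decision at $t_n$ forces $|d_n|\le|e_n|$. Hence
$$
\|e_n\|\le C\varepsilon+\|u_{n+1}\|,\qquad0\le u_n\le|d_n|1_{\{|d_n|\le|e_n|\}}+E[u_{n+1}|\mathcal F_{t_n}].
$$
Backward induction gives $\|e_n\|\lesssim\varepsilon$. By Lemma 3.2(2), $E[|d_n|1_{\{|d_n|\le|e_n|\}}]\lesssim\delta^2+\varepsilon^2/\delta$ for every $\delta>0$. Take $\delta=\varepsilon^{2/3}$ and sum over $n$. $\square$

### 3.3 The dual bound

We now come to the main result.

**Theorem 3.4.** Let $0<H<1/2$ and $N\ge3$, and define $y_U^K$ by (1) with $Z=X$. For every $\epsilon>0$ there are $c,C>0$ such that, for all $K\ge1$,
$$
cK^{-2H-\epsilon}\le y_U^K-y\le CK^{-2H+\epsilon}.
$$

The lower estimate holds for every $\ell$, however it is computed. Since there are $2^{K+1}-1$ words of length at most $K$, we obtain the following consequence.

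**Corollary 3.5.** Under the same assumptions, $(y-y_L^K)/(y_U^K-y)\to0$. The first level at which $[y_L^K,y_U^K]$ has length at most $\varepsilon$ uses $\exp(\varepsilon^{-1/(2H)+o(1)})$ signature coordinates, as $\varepsilon\to0$.

**Proof of the upper estimate in Theorem 3.4.** Apply Theorem 2.3 to $F=M_1^*$ and put $M=\int\chi\xi^LdW$. By Doob's inequality and part (b), it suffices to prove $\Gamma(M)\lesssim L^{-2H}\log^3L$, since $\epsilon$ is arbitrary. We bound each term of (6).

For $i=0$, write $R=R'+R''$ with $R'=\int(1-\chi)\xi\,dW$ and $R''=\int\chi(\xi-\xi^L)dW$. Since $F$ is Lipschitz in $\mathbf G$, the Clark–Ocone formula and (2) give $|\xi_t|\lesssim t^{H-1/2}$ near $0$. So $\langle R'\rangle_1\lesssim L^{-2H\epsilon}$ almost surely, and $E(|R'_{t_j}|-y/2)^+$ decays faster than any power of $L$. By part (a) and Lemma 3.2(3),
$$E(|R''_{t_j}|-y/2)^+\lesssim\|R''_1\|^2\lesssim L^{-2H}.$$

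For $i\ge1$ and large $L$, we have $V:=R_{t_j}-R_{t_i}=\int_{t_i}^{t_j}(\xi-\xi^L)dW$. Write $d_i=D_i-a_ig$ as in Lemma 3.2(2). Regard $V$ as a function of $g$ and of the independent remainder $\omega'$ of the noise. With $\varphi$ the standard normal density, put
$$V^\sharp(\omega')=\sup_x|V(x,\omega')|\varphi(x)^{1/2}.$$
If $U$ has chaos order at most $2m$, integrating $|(U^2\varphi)'|$ gives
$$
\|U^\sharp\|^2\le2\|U\|\|\partial_gU\|+\|U\|\|gU\|\lesssim\sqrt m\,\|U\|^2.
$$
Split $V$ into blocks of chaos orders in $[m,2m)$, with $m=1,2,4,\dots$. Part (a) and Lemma 3.2(3) give
$$
\|V^\sharp\|\lesssim\sum_mm^{1/4}\,m^{-3/4}\min(1,\sqrt mL^{-H})\lesssim L^{-H}\log L.
$$
For $\delta=L^{-H}$ we use $(|V|-|d_i|)^+\le|V|1_{\{|d_i|\le\delta\}}+V^2|d_i|^{-1}1_{\{|d_i|>\delta\}}$. Integrating first over $g$ yields
$$
E(|V|-|d_i|)^+\lesssim\delta\|V^\sharp\|+\|V^\sharp\|^2\log(1/\delta)+\|V\|^2\lesssim L^{-2H}\log^3L.\qquad\square
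$$

The lower estimate needs two lemmas. For $M=M^\ell$ and $\lambda>0$, put $M_t^\lambda=\lambda^HM_{t/\lambda}\circ\Theta_\lambda$. By (4), this martingale has gap $\lambda^H\Gamma(M)$ in the problem with dates $\lambda t_n$. We denote the other objects of that problem by $d_n^\lambda$, $M^{*\lambda}$ and $R^\lambda$. The integrand of $M^\lambda$ is
$$
\sum_w\ell_w\,\lambda^{H-1/2-j(w)-Hi(w)}\langle\mathbf X_{0,t},w\rangle, \tag{8}
$$
where $j(w)$ and $i(w)$ count the letters $0$ and $1$. Formula (8) defines $M^\lambda$ for complex $\lambda$ with positive real part.

**Lemma 3.6.** Fix $u'\in(0,1)$. If $K$ is large, $\deg\ell\le K$ and $\Gamma(M^\ell)\le1$, then $E|M^\lambda_{u'}|\lesssim1$ for all complex $\lambda$ with $|\lambda-1|\le1/(K\log K)$.

**Proof.** We have $E|M_1|=2EM_1^-\le2(y+1+E|X_1|)$. So $E|M^\lambda_{u'}|\lesssim1$ for real $\lambda\in[u',2]$. The variable $M_{u'}^\lambda$ has chaos order at most $K+1$, so hypercontractivity gives $\|M^\lambda_{u'}\|\le C^K$ for these $\lambda$.

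By Itô's isometry and Lemma 2.2, the contribution of the words with $i(w)=i$ has norm at most $K^{CK}$ for $\lambda\in[u',2]$. By (8), this contribution is $\lambda^{H-1/2-Hi}$ times a polynomial of degree at most $K$ in $1/\lambda$. The Bernstein–Walsh inequality [21] extends the bound $K^{CK}$ to a fixed disc around $1$ whose real diameter lies in $[u',2]$.

For any random variable $|\phi|\le1$, the function $\lambda\mapsto E[\phi M^\lambda_{u'}]$ is thus holomorphic, bounded by $K^{CK}$ on the disc, and bounded by $C$ on its diameter. Apply the two-constants theorem [21] in the two half-discs. Near $1$, it bounds the function by $C\exp(C|\operatorname{Im}\lambda|K\log K)$. $\square$

**Lemma 3.7.** Let $q=(2p)^2$ and $m=q^j$. Every subset of $\{0,\dots,m-1\}$ with more than $\sqrt m$ elements contains $p+1$ points whose diameter is at most $q$ times their smallest gap.

**Proof.** Divide the set recursively into $q$ equal blocks. If every block had at most $2p$ occupied sub-blocks, there would be at most $(2p)^j=\sqrt m$ elements. So some block has $2p+1$ occupied sub-blocks. Take one point from every other one of them. $\square$

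**Proof of the lower estimate in Theorem 3.4.** Fix $0<\epsilon<1/2$, and put $p=\lceil6/\epsilon\rceil$ and $q=(2p)^2$. Let $m$ be the largest power of $q$ not exceeding $K^\epsilon$, and put
$$
h=K^{-1-2\epsilon},\qquad\bar h=mh,\qquad\Lambda=\{1+ih:0\le i<m\},\qquad\delta=\kappa h^H.
$$
The constant $\kappa\in(0,1)$ is chosen at the end, and no other constant depends on it. Suppose that $\Gamma(M^\ell)\le\delta^2$ for some $\ell$ with $\deg\ell\le K$. We derive a contradiction for large $K$. This suffices, because $\epsilon$ is arbitrary and $y_U^K$ is non-increasing.

Write $s=t_{N-2}>0$, $u=t_{N-1}$, $u'=(1+u)/2$, $a=u-\bar h$ and $d=d_{N-2}$. Put $|V|_a=E[|V|\,|\mathcal F_a]$.

*Step 1: a Taylor expansion.* Let $P^\lambda$ be the Taylor polynomial of $\lambda\mapsto M^\lambda$ at $1$, of degree $p-1$. It is a martingale for each $\lambda$. By Lemma 3.6 and Cauchy's estimates,
$$
\sum_{\lambda\in\Lambda}E|M^\lambda_{u'}-P^\lambda_{u'}|\lesssim m(\bar hK\log K)^p\le K^\epsilon(K^{-\epsilon}\log K)^p=o(\delta^3).
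$$
Hence $\Omega_1=\{\sum_\lambda|M^\lambda_{u'}-P^\lambda_{u'}|_a\le\delta\}$ has probability at least $1-\delta^2$.

*Step 2: events on which the hedge must be accurate.* For $\lambda\in\Lambda$, define
$$
A'_\lambda=\{d_n^\lambda>0\text{ for }n<N-2,\ |d^\lambda|\le\delta\},\qquad A_\lambda=A'_\lambda\cap\{G(a,\lambda u)-G(a,\lambda)\ge1\}.
$$
By scaling and Lemma 3.2(2), $P(A_\lambda')\lesssim\delta$, and $A_\lambda'\cap\{G(\lambda s,\lambda u)\ge G(\lambda s,\lambda)\}$ has probability at least $c\delta$. The increment of $G(\cdot,\lambda u)-G(\cdot,\lambda)$ over $[\lambda s,a]$ is independent of this event, and its variance is bounded below. So $P(A_\lambda)\ge c_1\delta$.

Applying (7) to the dates $\lambda t_n$ gives
$$E[1_{A'_\lambda}|R^\lambda_{\lambda u}-R^\lambda_{\lambda s}|]\le2\delta P(A_\lambda')+4\delta^2\lesssim\delta^2.$$
For a sufficiently large constant $C_1$, the inequality
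$$
|R^\lambda_{\lambda u}-R^\lambda_{\lambda s}|_a\le C_1\delta \tag{9}
$$
therefore fails on a part of $A_\lambda$ of probability at most $c_1\delta/4$.

Put $\Omega_0=\{|d|\le\bar h^H\log K\}$. Since $d$ is Lipschitz in $\mathbf G$, estimate (5) and Gaussian tail bounds give $P(A_\lambda\setminus\Omega_0)\lesssim e^{-c\log^2K}$. Let $E_\lambda\in\mathcal F_a$ be the part of $A_\lambda\cap\Omega_0\cap\Omega_1$ on which (9) holds. Then $P(E_\lambda)\ge c_1\delta/2$.

*Step 3: many of these events occur together.* The expected number of $\lambda$ for which $E_\lambda$ occurs is at least $c_1m\delta/2$. All these events lie in $\Omega_0$, and $P(\Omega_0)\lesssim(mh)^H\log K$. So, with positive probability, at least $c\kappa m^{1-H}/\log K$ of them occur. This exceeds $\sqrt m$ for large $K$, because $H<1/2$.

By Lemma 3.7 there are deterministic $\lambda_0<\dots<\lambda_p$ in $\Lambda$, with smallest gap $r\ge h$ and $\lambda_p-\lambda_0\le qr$, such that $E^*=\bigcap_iE_{\lambda_i}$ has positive probability. The divided difference at these nodes gives weights $w_0=1$ and $|w_i|\le q^p$ with $\sum_iw_iP^{\lambda_i}=0$.

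*Step 4: the contradiction.* Put $b=\lambda_0u$ and $\Delta V=V_b-V_a$. For each $\lambda=\lambda_i$ we have $\lambda s<a<b\le\lambda u\le u'$. By Jensen's inequality, on $E^*$,
$$
|\Delta(M^\lambda-P^\lambda)|_a\le2\delta,\qquad|\Delta R^\lambda|_a\le2C_1\delta.
$$
On $[\lambda s,\lambda u]$, the increments of $M^{*\lambda}$ are those of the conditional expectations of
$$X_{\lambda u}+\big(G(\lambda u,\lambda)-X_{\lambda u}\big)^+.$$
Given $\mathcal F_a$, on $E^*$, the difference in parentheses is Gaussian with mean at most $-1$ and variance $O(\bar h^{2H})$. Its positive part thus has conditional mean at most $\delta$. Hence
$$\Big|\Delta M^{*\lambda}-\int_a^bk(\lambda u,t)\,dW_t\Big|_a\le2\delta.$$
Summing the three estimates with the weights $w_i$, we obtain on $E^*$
$$
\Big|\int_a^b\sum_iw_i\,k(\lambda_iu,t)\,dW_t\Big|_a\le C_p\delta. \tag{10}
$$

The left side of (10) is $\sqrt{2/\pi}$ times the $L^2(a,b)$ norm of its integrand. Let $b-\theta r<t<b$. By (2), the term $i=0$ is at least $c(b-t)^{H-1/2}$, while the other terms together are at most $C_pr^{H-1/2}$ in absolute value. For small $\theta=\theta(p)$, the first term is at least twice the rest. So the left side of (10) is at least $c_pr^H\ge c_ph^H$. This contradicts (10) if $\kappa<c_p/C_p$. $\square$

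## 4 Bermudan options in rough volatility models

Let $W$ and $B$ be independent Brownian motions generating $(\mathcal F_t)$. Let $v$ be continuous, strictly positive and adapted to $W$. For $r>0$, $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$, consider
$$
dS_t=rS_t\,dt+S_tv_t(\rho\,dW_t+\bar\rho\,dB_t),\quad S_0>0,\qquad Z_t=e^{-rt}(\varkappa-S_t)^+,
$$
with strike $\varkappa>0$ and dates $0=t_0<\dots<t_N=T$. This includes the rough Bergomi and Black–Scholes models.

Let $\mathbf S$ be the standard Stratonovich signature of $(t,S_t,Z_t)$. Let $\mathcal M$ consist of all true martingales $\int\alpha\,dW+\int\xi\,dB$ in which $\alpha$ is arbitrary and $\xi_t$ is a finite linear combination of coordinates of $\mathbf S_{0,t}$. The coefficients may be any continuous processes adapted to $W$. In particular, polynomials in $(S_t,v_t)$ are allowed, so both dual bases described in [4, Section 4.2] are covered at every level.

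**Theorem 4.1.** If $N\ge2$ and $y>Z_0$, then $\inf_{M\in\mathcal M}\Gamma(M)>0$.

We need a variant of Krein's classical argument for indeterminate moment problems, see Akhiezer [2].

**Lemma 4.2.** If $f$ is bounded, continuous and non-constant on $[0,\infty)$, then
$$
\mathcal D(f):=\inf_{p\text{ polynomial}}\int_0^\infty|f-p|^{1/2}e^{-z^{1/4}}dz>0.
$$

**Proof.** Suppose that the integral tends to zero along real polynomials $p_n$. The functions
$$\Phi_n(x)=x^2p_n(x^2)\exp\big(-2\sqrt2(-ix)^{1/2}\big)$$
are bounded and holomorphic in the upper half-plane, and $\sup_n\int_{\mathbb R}|\Phi_n|^{1/2}<\infty$. Subharmonicity gives $|\Phi_n(x)|^{1/2}\le C/\operatorname{Im}x$. By symmetry,
$$\log|x^2p_n(x^2)|\le C+C|x|^{1/2}-2\log|\operatorname{Im}x|$$
off the real axis. Averaging over unit discs removes the last term, and the maximum principle then gives $|p_n(z)|\le Ce^{C|z|^{1/4}}$ on $\mathbb C$.

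By Montel's theorem, $f$ extends to an entire function of order at most $1/4$. Such a function is constant if it is bounded on a ray, by the Phragmén–Lindelöf principle. This is a contradiction. $\square$

**Proof of Theorem 4.1.** Put $s=t_{N-1}$, fix $s'\in(s,T)$, and let $\beta(t)=((t-s')^+)^8$. For $z\ge0$, put $g_z=z\beta'/(1+z\beta)$. Let $T_z$ fix $W$ and shift $B$ by $\int g_z/(\bar\rho v)\,dt$. Then $S\circ T_z=(1+z\beta)S$.

The supremum, the total variation and the squared $L^2$ norm of $g_z$ are all $O(z^{1/8})$. Put $\hat B=\int_{s'}^\cdot dB/(\bar\rho v)$. Integration by parts gives
$$
\mathcal E_z:=\exp\Big(-\int g_z\,d\hat B-\frac12\int g_z^2\,d\langle\hat B\rangle\Big)\ge e^{-Az^{1/8}}\ge e^{-A^2/2}e^{-z^{1/4}/2}.
$$
Here $A$ is a finite random variable depending only on $W$ and on the increments of $B$ after $s'$. The Cameron–Martin theorem, applied given $W$, shows that $E[V|\mathcal F_s]=E[\mathcal E_z\,V\circ T_z|\mathcal F_s]$ for $V\ge0$. Integrating against $e^{-z^{1/4}/2}dz$ gives
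$$
E[V|\mathcal F_s]\gtrsim E\Big[e^{-A^2/2}\int_0^\infty V\circ T_z\,e^{-z^{1/4}}dz\,\Big|\,\mathcal F_s\Big]. \tag{11}
$$

On $(s,T)$, the Clark–Ocone formula shows that the $B$-integrand of $M^*$ is $\phi_t(S_t)$, where
$$
\phi_t(x)=-\bar\rho v_te^{-rT}E\big[xU1_{\{xU<\varkappa\}}\,\big|\,\mathcal F_t^W\big],\qquad U=S_T/S_t.
$$
The conditional law of $U$ has a positive density. So $\phi_t$ is bounded, continuous and strictly negative, and it tends to $0$ at infinity. For $t>s'$, Lemma 4.2 shows that
$$\mathcal D_t(x)=\mathcal D\big(z\mapsto\phi_t(x(1+z\beta(t)))\big)$$
is positive. It is continuous in $x>0$ by dominated convergence.

Let $M\in\mathcal M$. On the event $\{\min_{[s',t]}S>\varkappa\}$, the maps $T_z$ leave $Z|_{[0,t]}$ unchanged, so $\xi_t\circ T_z$ is a polynomial in $z$. Applying (11) to $V=|\phi_t(S_t)-\xi_t|^{1/2}$ yields
$$
E\Big[\int_{s'}^T|\phi_t(S_t)-\xi_t|^{1/2}dt\,\Big|\,\mathcal F_s\Big]\gtrsim\zeta(S_s),
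$$
where
$$
\zeta(x)=\int_{s'}^TE\Big[e^{-A^2/2}\,1_{\{x\min_{[s',t]}S/S_s>\varkappa\}}\,\mathcal D_t(xS_t/S_s)\,\Big|\,\mathcal F_s^W\Big]dt.
$$
The function $\zeta$ is strictly positive, is lower semicontinuous by Fatou's lemma, and does not depend on $M$.

The inequalities of Hölder and Burkholder–Davis–Gundy, followed by Doob's weak $L^1$ inequality, give
$$
\zeta(S_s)\lesssim E\big[(\langle R\rangle_T-\langle R\rangle_s)^{1/4}\big|\mathcal F_s\big]\lesssim E\Big[\sup_{s\le t\le T}|R_t-R_s|^{1/2}\Big|\mathcal F_s\Big]\lesssim E\big[|R_T-R_s|\,\big|\mathcal F_s\big]^{1/2}.
$$
By (7), every $M\in\mathcal M$ therefore satisfies
$$
\Gamma(M)\ge E\Big[1_{\{\nu\ge N-1\}}\big(c\,\zeta(S_s)^2-|d_{N-1}|\big)^+\Big]. \tag{12}
$$

It remains to show that the right side is positive. We have $d_{N-1}=d(S_s)$ for a continuous $\mathcal F_s^W$-measurable function $d$, with
$$d(0+)=\varkappa(e^{-rT}-e^{-rs})<0<d(\varkappa).$$
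So $d$ has a zero, and $c\zeta^2>|d|$ in a neighbourhood of it. Since $d_0=y-Z_0>0$ and all $C_n$ are positive, we have $\nu\ge N-1$ whenever $S_{t_n}>\varkappa$ for $1\le n<N-1$. Given $W$, the vector $(\log S_{t_n})_{1\le n\le N-1}$ is nondegenerate Gaussian. Hence these inequalities hold, with $S_s$ in that neighbourhood, with positive probability. $\square$

## Appendix A. Technical details for Section 2

**Proof of Lemma 2.1.** We use the prediction formula of Nuzman and Poor [20], which also follows by partial integration from Sottinen and Viitasaari [24, Theorem 3.1]. For $H<1/2$ and $v>1$, it states that $G(1,v)=\int_0^1m_v(s)X_s\,ds$, where $m_v$ is the probability density
$$
m_v(s)=\frac{\cos\pi H}{\pi(s(1-s))^{H+1/2}}\Big[\frac{(v(v-1))^{H+1/2}}{v-s}-2H\int_1^v(z(z-1))^{H-1/2}dz\Big].
$$
Note also that $\int_0^1p(s)X_s\,ds\in\mathcal H_{\deg p+2}$ for every polynomial $p$.

(1) By scaling, $G(t,v)$ is an average of the variables $X_s$, $s\le t$. So it suffices to treat $X_t$. For odd $n$, let $p$ be the probability density on $[0,1]$ proportional to $(T_n(s-t)/(s-t))^4$, where $T_n$ is the Chebyshev polynomial. We have $|T_n(x)/x|\le\min(n,1/|x|)$, and $|T_n(x)/x|\gtrsim n$ for $|x|\le1/n$. Therefore
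$$\Big\|X_t-\int pX\,ds\Big\|\le\int p(s)|s-t|^Hds\lesssim n^{-H}.$$

(2) Since $X_1\in\mathcal H_1$ and $\|X_s-sX_1\|\lesssim(s(1-s))^H$, it suffices to approximate $m_v$ by polynomials in $L^1((s(1-s))^Hds)$. The bracket in $m_v$ is analytic near $[0,1]$, so it is approximated at a geometric rate. With $x=2s-1$, the remaining factor is a multiple of
$$(1-x^2)^{-H-1/2}=\sum_nb_nx^{2n},\qquad0\le b_n\lesssim(1+n)^{H-1/2}.$$
The weighted norm of $x^{2n}$ is $O(n^{-1-H})$. So the terms with $n>(j/\log j)^2$ contribute $O(j^{-1}\log j)$. By Newman and Rivlin [18], $x^{2n}$ is within $2e^{-j^2/(4n)}$ of a polynomial of degree $j$ on $[-1,1]$. This makes the error from the other terms smaller than any power of $j$. $\square$

**Proof of Lemma 2.2.** By scaling, we may take $t=1$. By (3), $\langle\mathbf X_{0,1},\ell\rangle=F(X)$, where
$$
F(x)=\sum_{n\le K}\int_{0<s_1<\dots<s_n<1}q_n\big(x(s_1),\dots,x(s_n),x(1)\big)\,ds
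$$
is a polynomial of degree at most $K$ on the continuous paths starting at $0$. Put $\varrho=C_0K^2$ and $\Sigma=\sup_{\|x\|_\infty\le\varrho}|F(x)|$, with a constant $C_0\ge1$ chosen below. We show that $\Sigma\le K^{CK}\|F(X)\|$.

*A near-maximizer with few steps.* We use interpolation in $1/m$, an idea taken from Chen et al. [9]. Choose $x$ in the ball with $|F(x)|\ge7\Sigma/8$. Draw $m$ independent uniform times and sort them. Let $x^m$ be the step function that takes the values of $x$ at these times on $m$ consecutive equal intervals, with $x^m(1)=x(1)$. The formula for $F$ applies to $x^m$, and $|F(x^m)|\le\Sigma$ by dominated convergence.

The expectation of the $n$-th term of $F(x^m)$ is obtained by sampling $n$ of the $m$ times with replacement. Given the pattern of coincidences, it does not depend on $m$. A pattern with $b$ distinct times has probability $m(m-1)\cdots(m-b+1)/m^n$. Hence $EF(x^m)=\pi(1/m)$ for a polynomial $\pi$ of degree at most $K$, with $\pi(0)=F(x)$.

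Every point of $I=[0,1/(4K^2)]$ is within $1/(16K^4)$ of some $1/m\in I$. Markov's inequality gives $\sup_I|\pi|\le\Sigma+\frac12\sup_I|\pi|$, and then $\sup_I|\pi'|\le16K^4\Sigma$. For $m=128K^4$, some realization therefore has $|F(x^m)|\ge3\Sigma/4$.

*A Lipschitz near-maximizer.* Replace the $m+1$ jumps of this realization, including those at times $0$ and $1$, by linear pieces of duration $\theta/(m+1)$. Shorten each step to $(1-\theta)/m$. By Chen's relation, the value of $F$ is a polynomial of degree at most $K$ in $\theta\in[0,1]$, and it is bounded by $\Sigma$. Take $\theta=1/(8K^2)$. Markov's inequality gives a path $x^*$ in the ball with $|F(x^*)|\ge\Sigma/2$ and Lipschitz constant $O(K^8)$.

*Adding the noise.* Let $x$ be in the ball and $\|v\|_\infty=\varrho$. Markov's inequality on the segments from $x$ to $\pm v$ gives $|DF(x)v|\le2K^2\Sigma$. Iterating this bound and using Taylor's formula, we obtain
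$$
|EF(x^*+X)-F(x^*)|\le\Sigma\,E\big[e^{2\|X\|_\infty/C_0}-1\big]\le\Sigma/4
$$
for a sufficiently large $C_0$. Since $H<1/2$, the Cameron–Martin norm $|x^*|$ is at most a constant times the Lipschitz constant. As $F(X)$ has chaos order at most $K$, the Cameron–Martin formula gives
$$
\Sigma/4\le|EF(x^*+X)|\le\|F(X)\|\Big(\sum_{n\le K}|x^*|^{2n}/n!\Big)^{1/2}\le K^{CK}\|F(X)\|.
$$

Finally, for $\|x\|_\infty\le1$, the polynomial $z\mapsto F(zx)$ is bounded by $\Sigma$ on $[-1,1]$. Its coefficients are thus at most $C^K\Sigma$. Hence $|\langle\mathbf X_{0,1},\ell_i\rangle|\le C^K\Sigma\|X\|_\infty^i$, and the claim follows from $E\|X\|_\infty^{2i}\le K^{CK}$. $\square$
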